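# An optimal acceleration of the block product iteration for saddle point problems with a general (2,2) block

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block product (BP) iteration of Liao, Zhang and Zhu is accelerated without adding to its two exact linear solves per step. The real (2,2) block $D$ may be nonsymmetric or indefinite. The matrix $S=BA^{-1}B^T$ is assumed to be symmetric with spectrum in a known interval or, more generally, to satisfy a known sector condition. Whenever all systems in this class are nonsingular, the accelerated iteration converges on all of them, with a factor $\rho_*$ obtained by minimizing an explicit function of one real variable. For each such $D$, this factor is optimal in the following sense. No deterministic method that knows $D$, and accesses the other data only through Schur complement residuals, has a smaller worst-case factor over the block diagonal repetitions of $D$. We also show that, for skew-symmetric $D$, polynomial acceleration of a fixed BP preconditioner cannot match this factor in the worst case when $S$ is ill-conditioned.

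*Key words:* saddle point problems, block product preconditioner, convergence factor, optimal parameter, lower bound

*MSC:* 65F10, 65F08, 65Y20

## 1. Introduction

We study iterative methods for the saddle point system

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}:=\begin{bmatrix}A&B^T\\-B&D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is nonsingular, $B\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times m}$. Mixed finite elements, constrained least squares and optimal control all lead to such systems [4]. Eliminating $x$ gives

$$
(S+D)y=h,\qquad S=BA^{-1}B^T,\qquad h=g+BA^{-1}f.\tag{1.2}
$$

Once $y$ is known, $x$ is recovered by one solve with $A$.

The best understood case is that of a symmetric positive definite $A$ and a symmetric positive semidefinite $D$; see [4, 12, 17] for Uzawa-type and block factorization methods. For this case, with $B$ of full row rank, Liao, Zhang and Zhu [9] introduced the block product (BP) preconditioner

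$$
\mathscr P_{\rm BP}(\alpha,\beta)=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}.
$$

The $y$-component of the associated splitting iteration is

$$
(\beta I+D)y_{k+1}=\beta y_k+h-Sy_k .\tag{1.3}
$$

Let $\mu$ and $L$ be the extreme eigenvalues of $S$, and let $\kappa=L/\mu$. Their main result [9, Theorems 3.2 and 3.3] is that the iteration converges for $\beta>L/2$, and that the quasi-optimal value $\beta=(L+\mu)/2$ gives a convergence factor of at most $(\kappa-1)/(\kappa+1)$.

Better factors are known for particular kinds of $D$. For symmetric positive semidefinite $D$, Chebyshev acceleration [6] of (1.3) gives $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and for $D=0$ so does the GSOR method [2]. For $D=0$ and nonsymmetric $S$, Beckermann [3] obtained bounds from the numerical range. For skew-symmetric $D$, the HSS method [1] applied to (1.2) has the Chebyshev factor, but it needs solves with $\beta I+S$. Chen and Wei [5] avoid these solves, allow a nonlinear gradient in place of $S$, and prove the factor $(1+\kappa^{-1/2})^{-1/2}$. An optimal method for composite convex minimization was recently given in [14]. Among linear problems it covers those with symmetric $S$ and symmetric positive semidefinite $D$.

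Here we determine the optimal factor for each individual real matrix $D$, and we attain it with an accelerated BP (ABP) iteration. To state the results, suppose that $S$ is symmetric with spectrum in a known interval $[\mu,L]$, where $0\le\mu<L$, and put $c=(L+\mu)/2$ and $r=(L-\mu)/2$.

1. The system is nonsingular for all such $S$ if and only if $r\|(cI+D)^{-1}\|<1$. In that case the ABP iteration converges for every $\beta\in(\mu,L)$.

2. Under this condition, a suitable $\beta$ reduces the error in $N$ steps by at least the factor $2(1-\rho_*)^{-3/2}\rho_*^N$, where
$$
\rho_*=\min_{-1<t<1}\ \max\Big\{|t|,\ \big\|r(1-t^2)\big((c-rt)I+D\big)^{-1}-tI\big\|\Big\}.\tag{1.4}
$$

3. Consider any deterministic method that knows $D$ and learns the other data from $N$ evaluations of $u\mapsto h-Su$. It cannot guarantee a reduction factor below $\rho_*^N$ for all the blocks $I_\ell\otimes D$, $\ell\ge1$. These blocks all have the same $\rho_*$.

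The same statements, with a modified iteration and formula, are proved for nonsymmetric $S$ under a sector condition. For symmetric positive semidefinite $D$, (1.4) is the factor already given by Chebyshev acceleration, and for $D=0$ the sectorial formula is the classical factor of a lens-shaped region. The contribution of this paper is the formula for general $D$, together with the matching lower bound. It includes cases in which the symmetric part of $S+D$ is singular or indefinite.

Several ideas come from earlier work. The upper bound uses multipliers [16] and exponentially weighted quadratic inequalities [8]. Conformal maps were used to derive optimal momentum for $D=0$ in [13, 15], and the two operators are evaluated along different sequences in [5]. The lower bound adapts the Toeplitz examples and resisting oracles of [10, 11].

Section 2 presents the ABP iteration. Section 3 treats its convergence and the choice of the parameter, and Section 4 proves optimality. Section 5 gives a lower bound for Krylov subspace methods with the BP preconditioner. Examples and conclusions follow in Sections 6 and 7. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

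## 2. Accelerated block product iteration

Fix $0\le\mu<L$ and $0\le\vartheta\le\pi/2$. With $c$ and $r$ as above, write

$$
X=\frac{cI-S}{r},\qquad M=\frac{cI+D}{r},\qquad\text{so that}\quad S+D=r(M-X).
$$

Let $\Sigma_\vartheta=\{0\}\cup\{z:|\arg z|\le\vartheta\}$. We call $X$ *admissible*, and write $S\in\mathcal S(\mu,L,\vartheta)$, if

$$
\langle(I+X)v,(I-X)v\rangle=\|v\|^2-\|Xv\|^2+2i\operatorname{Im}\langle Xv,v\rangle\in\Sigma_\vartheta\tag{2.1}
$$

for all complex vectors $v$. Equivalently, $\langle(LI-S)v,(S-\mu I)v\rangle\in\Sigma_\vartheta$. Every admissible $X$ satisfies $\|X\|\le1$.

For $\vartheta=0$, the real matrices in this class are the symmetric ones with spectrum in $[\mu,L]$. For $\vartheta=\pi/2$, the class is the ball $\|cI-S\|\le r$.

If $A+A^T$ is positive definite and $B$ has full row rank, then $S$ belongs to a class with $\mu>0$ and $\vartheta<\pi/2$. Indeed, the symmetric part of $S$ is positive definite. If $\mu$ is below its smallest eigenvalue and $L$ is large, the real part of (2.1) is a positive definite form.

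Put $\gamma=1-2\vartheta/\pi\in[0,1]$. For $|z|<1$ define, with the principal power,

$$
\zeta(z)=\frac{1+z}{1-z},\qquad \tau(z)=\frac{\zeta(z)^\gamma-1}{\zeta(z)^\gamma+1}=\sum_{j\ge1}\tau_jz^j .
$$

The function $\tau$ is odd, has real coefficients and is nondecreasing on $(-1,1)$. By the Schwarz lemma, $|\tau(z)|\le|z|$. The method has one parameter $s\in(-1,1)$, which determines

$$
t=\tau(s),\qquad t_j=\tau_js^j,\qquad \beta=c-rt .
$$

**Algorithm 2.1 (ABP).** *Given $y_0$, set $u_j=y_0$ for all $j\le0$. For $k=0,1,2,\dots$:*

**(1)** *solve $Ax_k=f-B^Tu_k$ and compute $w_k:=(cu_k+g+Bx_k)/r$, with $w_j:=w_0$ for $j<0$;*

**(2)** *compute $q_k:=w_k-\sum_{j\ge1}t_ju_{k-j}$;*

**(3)** *solve $(\beta I+D)y_{k+1}=rq_k$;*

**(4)** *compute $u_{k+1}:=(1-t^2)y_{k+1}-tq_k+\sum_{j\ge1}t_jw_{k+1-j}$.*

Since $\sum_jt_j=t$ and the sequences are constant for nonpositive indices, each sum reduces to finitely many terms. A step needs one solve with $A$ and one with the fixed matrix $\beta I+D$, exactly as in the BP iteration. For $s=0$, the algorithm is (1.3) with the quasi-optimal parameter $\beta=c$.

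For $0<\vartheta<\pi/2$, the earlier vectors must be stored. For $\vartheta=0$ we have $\tau(z)=z$, and the recurrence is short.

**Algorithm 2.2 (ABP for symmetric $S$).** *Choose $\beta\in(\mu,L)$, and set $t=(c-\beta)/r$ and $u_{-1}=u_0=y_0$. For $k=0,1,2,\dots$:*

**(1)** *solve $Ax_k=f-B^Tu_k$;*

**(2)** *solve $(\beta I+D)y_{k+1}=\beta u_k+g+Bx_k+(c-\beta)(u_k-u_{k-1})$;*

**(3)** *compute $u_{k+1}:=(1-t^2)y_{k+1}+t^2u_{k-1}$.*

## 3. Convergence analysis of the ABP iteration method

Let

$$
\sigma=\|M^{-1}\|=r\|(cI+D)^{-1}\|,
$$

with $\sigma=\infty$ if $M$ is singular. For $\beta=c$, the error matrix of (1.3) is $M^{-1}X$, so $\sigma$ is the norm bound on which the proof in [9] rests. Under the assumptions of [9], $\sigma\le(\kappa-1)/(\kappa+1)$.

If $\sigma<1$, then $M-tI$ is nonsingular for $|t|<1$, and we define

$$
C_t=(I-tM)(M-tI)^{-1}=(1-t^2)(M-tI)^{-1}-tI,\qquad \rho(s)=\max\{|s|,\|C_{\tau(s)}\|\}.\tag{3.1}
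$$

With $\nu=(1+t)/(1-t)$, which equals $\zeta(s)^\gamma$ when $t=\tau(s)$, we also have

$$
C_t=\big[(LI+D)-\nu(\mu I+D)\big]\big[(LI+D)+\nu(\mu I+D)\big]^{-1}.\tag{3.2}
$$

The sector condition enters through the following lemma.

**Lemma 3.1.** *If $X$ is admissible, then $\Theta(z)=(X-\tau(z)I)(I-\tau(z)X)^{-1}$ is analytic and satisfies $\|\Theta(z)\|\le1$ for $|z|<1$.*

*Proof.* Write $\tau=\tau(z)$. The inverse exists because $|\tau|<1$ and $\|X\|\le1$. For $a=(I+X)v$ and $b=(I-X)v$,

$$
2(I-\tau X)v=(1-\tau)a+(1+\tau)b,\qquad 2(X-\tau I)v=(1-\tau)a-(1+\tau)b .
$$

Since $(1+\tau)/(1-\tau)=\zeta(z)^\gamma$, it follows that

$$
\|(I-\tau X)v\|^2-\|(X-\tau I)v\|^2=|1-\tau|^2\operatorname{Re}\big(\overline{\zeta(z)^\gamma}\,\langle a,b\rangle\big).
$$

The right-hand side is nonnegative, because $\langle a,b\rangle\in\Sigma_\vartheta$ and $|\arg\zeta(z)^\gamma|\le\pi/2-\vartheta$. □

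**Theorem 3.2.** *Let $D\in\mathbb R^{m\times m}$ be arbitrary.*

**(1)** *If $\sigma\ge1$, then $S+D$ is singular for some real symmetric $S\in\mathcal S(\mu,L,\vartheta)$.*

**(2)** *If $\sigma<1$ and $S\in\mathcal S(\mu,L,\vartheta)$, then (1.1) is nonsingular. For every $s\in(-1,1)$, the number $\rho=\rho(s)$ lies in $(0,1)$, and Algorithm 2.1 satisfies*

$$
\|y_N-y\|\le\frac{2\rho^N}{(1-\rho)^{3/2}}\,\|y_0-y\|,\qquad N\ge1.\tag{3.3}
$$

*Proof.* (1) There is a real unit vector $v$ with $\|Mv\|\le1$. Choose a symmetric orthogonal $H$ with $\|Mv\|Hv=Mv$. Then $X=\|Mv\|H$ is admissible and $(M-X)v=0$.

(2) The matrix $M-X$ is nonsingular because $\|M^{-1}X\|<1$. For $v\ne0$,

$$
\|(M-tI)v\|^2-\|(I-tM)v\|^2=(1-t^2)(\|Mv\|^2-\|v\|^2)>0,
$$

so $\rho<1$. Also $\rho>0$, since $C_0=M^{-1}\neq0$.

Let $e_k=y_k-y$ and $\hat u_k=u_k-y$. For $k\in\mathbb Z$ put

$$
\hat p_k=\hat u_k-\sum_{j\ge1}t_jX\hat u_{k-j},\qquad \hat q_k=X\hat u_k-\sum_{j\ge1}t_j\hat u_{k-j}.\tag{3.4}
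$$

Step (1) gives $w_k=Xu_k+h/r=X\hat u_k+My$, and step (2) gives $q_k=\hat q_k+(M-tI)y$. Since $\beta I+D=r(M-tI)$, steps (3) and (4) become

$$
(M-tI)e_{k+1}=\hat q_k,\qquad \hat p_{k+1}=(1-t^2)e_{k+1}-t\hat q_k=C_t\hat q_k\qquad(k\ge0).\tag{3.5}
$$

Since $|s|\le\rho$, Lemma 3.1 shows that $\Theta(sz/\rho)=\sum_{j\ge0}\Theta_jz^j$ has norm at most one in the unit disk. We have

$$
X-\tau(sz)I=\Theta(sz)\big(I-\tau(sz)X\big).
$$

All three power series in this identity have absolutely summable coefficients, and $\hat u_k$ is constant for $k\le0$. Therefore (3.4) implies

$$
\hat q_k=\sum_{j\ge0}\rho^j\Theta_j\hat p_{k-j}.
$$

For $P_k=\rho^{-k}\hat p_k$ and $Q_k=\rho^{-k}\hat q_k$, this reads $Q_k=\sum_{j\ge0}\Theta_jP_{k-j}$.

The sequence $(P_k)_{k\le N-1}$ is square summable, and replacing the later $P_k$ by zero does not change $Q_k$ for $k\le N-1$. Parseval's identity thus gives

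$$
\sum_{k=0}^{N-1}\|Q_k\|^2\le\sum_{k\le0}\|P_k\|^2+\sum_{k=1}^{N-1}\|P_k\|^2 .
$$

By (3.5) and $\|C_t\|\le\rho$, we have $\|P_{k+1}\|\le\|Q_k\|$ for $k\ge0$. Moreover, $\hat p_k=(I-tX)e_0$ for $k\le0$. Hence

$$
\|Q_{N-1}\|^2\le\sum_{k\le0}\|P_k\|^2\le\frac{(1+|t|)^2}{1-\rho^2}\|e_0\|^2 .
$$

Finally, $|t|\le|s|\le\rho$ and (3.1) give $\|(M-tI)^{-1}\|\le2\rho/(1-t^2)$. By (3.5),

$$
\|e_N\|\le\frac{2\rho^N}{(1-|t|)\sqrt{1-\rho^2}}\|e_0\|,
$$

which implies (3.3). □

The parameter is chosen by minimizing $\rho(s)$.

**Theorem 3.3.** *Let $\sigma<1$. The function $\rho(s)$ is continuous on $(-1,1)$, its sublevel sets are intervals, and it attains its minimum*

$$
\rho_*=\min_{-1<s<1}\max\big\{|s|,\|C_{\tau(s)}\|\big\},\qquad 0<\rho_*\le\sigma .\tag{3.6}
$$

*For a minimizer $s_*$ and $\beta=c-r\tau(s_*)$, the bound (3.3) holds with $\rho=\rho_*$ for every $S\in\mathcal S(\mu,L,\vartheta)$.*

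*Proof.* Continuity follows from (3.1). Since $\rho(0)=\sigma$ and $\rho(s)\ge|s|$, the minimum is attained in $[-\sigma,\sigma]$. By (3.2), the inequality $\|C_t\|\le\varrho$ means that

$$
\|(LI+D)v-\nu(\mu I+D)v\|^2-\varrho^2\|(LI+D)v+\nu(\mu I+D)v\|^2\le0\quad\text{for all }v.
$$

For $\varrho<1$ the left-hand side is convex in $\nu$, and $\nu$ is a monotone function of $s$. So the sublevel sets are intervals. The remaining claims follow from Theorem 3.2. □

For $\vartheta=0$, formula (3.6) is (1.4). We next evaluate it for three classes of matrices $D$.

**Corollary 3.4.** *Let $D$ be symmetric with no eigenvalue in $[-L,-\mu]$. Let $\kappa_+$ and $\kappa_-$ be the largest and smallest values of $(L+d)/(\mu+d)$ over the eigenvalues $d$ of $D$. Then $\sigma<1$ and*

$$
\rho_*=\frac{K-1}{K+1},\qquad K=\max\Big\{(\kappa_+/\kappa_-)^{1/2},\ \kappa_+^{1/(1+\gamma)},\ \kappa_-^{-1/(1+\gamma)}\Big\}.
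$$

*In particular, under the assumptions of [9] and with $\vartheta=0$, we have $K^2=(L+\lambda_{\min}(D))/(\mu+\lambda_{\min}(D))$.*

*Proof.* Each eigenvalue satisfies $|c+d|>r$, so $\sigma<1$ and $\kappa_->0$. Let $K>1$. By (3.2), there is an $s$ with $\rho(s)\le(K-1)/(K+1)$ if and only if there is a $\nu$ with

$$
K^{-\gamma}\le\nu\le K^\gamma,\qquad \kappa_+/K\le\nu\le\kappa_-K .
$$

The stated value is the least $K$ for which such a $\nu$ exists. If $D$ is positive semidefinite, then $\kappa_->1$ and the second entry of the maximum is the largest. □

**Corollary 3.5.** *If $\mu>0$ and $D+D^T$ is positive semidefinite, then $\sigma<1$ and $\rho_*\le(K-1)/(K+1)$, where $K=(L/\mu)^{1/(1+\gamma)}$.*

*Proof.* Here $\sigma\le r/c<1$. Take $s=(K-1)/(K+1)$, so that $\nu=K^\gamma$ and $0\le t\le s$. Comparing (3.1) and (3.2) at $D=0$ gives $r(1-t^2)/\beta=s+t$. Thus

$$
C_t=\frac{s-t}{2}I+\frac{s+t}{2}(\beta I-D)(\beta I+D)^{-1}.\tag{3.7}
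$$

The Cayley transform in (3.7) has norm at most one, so $\|C_t\|\le s$. □

**Corollary 3.6.** *Let $\vartheta=0$, and let $D$ be skew-symmetric with smallest singular value $\omega$, where $\mu+\omega>0$. Then $\sigma=r/\sqrt{c^2+\omega^2}<1$ and*

$$
\rho_*=\begin{cases}\dfrac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},&\omega^2\le\mu L,\\[3mm] \tan\Big(\dfrac12\arctan\dfrac{\omega(L-\mu)}{\mu L+\omega^2}\Big),&\omega^2\ge\mu L.\end{cases}
$$

*Proof.* The matrices $M$ and $C_t$ are normal, which gives the value of $\sigma$. The modulus of the eigenvalue of $C_t$ belonging to an eigenvalue $id$ of $D$ is monotone in $d^2$ and tends to $|t|$ as $d^2\to\infty$. Hence, with $w=(L+i\omega)/(\mu+i\omega)$,

$$
\rho(s)=\max\Big\{\Big|\frac{\nu-1}{\nu+1}\Big|,\ \Big|\frac{w-\nu}{w+\nu}\Big|\Big\}.
$$

The second entry decreases for $\nu\le|w|$ and attains its minimum $\tan(\frac12|\arg w|)$ at $\nu=|w|$. At that point it is at least the first entry if and only if

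$$
0\le2|w|^2-(1+|w|^2)\operatorname{Re}w=\frac{(\omega^2-\mu L)(L-\mu)^2}{(\mu^2+\omega^2)^2}.
$$

This proves the second case.

If $\omega^2\le\mu L$, then $\mu>0$ and $|w|\ge\sqrt{L/\mu}$. By (3.7), both entries equal the stated value at $\nu=\sqrt{L/\mu}$. The first entry is larger for larger $\nu$, and the second is larger for smaller $\nu$. □

**Remark 3.7.** The proof of Theorem 3.2(2) uses only $X$ and $M$, so it also covers matrix bounds $S_c-R\preceq S\preceq S_c+R$ with $R$ positive definite. Take $\vartheta=0$ and

$$
X=R^{-1/2}(S_c-S)R^{-1/2},\qquad M=R^{-1/2}(S_c+D)R^{-1/2}.
$$

The second solve is then with $S_c-tR+D$. If $\|M^{-1}\|<1$, then (3.3) holds in the norm $\|R^{1/2}\cdot\|$.

## 4. Optimality of the convergence factor

In this section $\sigma<1$, $\rho=\rho_*$, and $t=\tau(s_*)$ for an arbitrary minimizer $s_*$ in (3.6). We first extract an extremal vector from the minimization.

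**Lemma 4.1.** *There are $v\in\mathbb R^m$ and real unit vectors $a,b$ such that*

$$
(M-tI)v=a,\qquad (I-tM)v=\rho b,\tag{4.1}
$$

*and such that $\lambda=a^Tb$ satisfies $\lambda=0$ or $t=\tau(\rho)\operatorname{sgn}\lambda$.*

*Proof.* For $|s|<\rho$, minimality forces $\|C_{\tau(s)}\|\ge\rho$. By continuity, $\|C_\theta\|\ge\rho$ whenever $|\theta|\le\tau(\rho)$. On the other hand, $|t|\le\tau(\rho)$ and $\|C_t\|\le\rho$. Consequently

$$
F(\theta)=(I-\theta M)^T(I-\theta M)-\rho^2(M-\theta I)^T(M-\theta I)
$$

has a nonnegative eigenvalue for $|\theta|\le\tau(\rho)$, while $F(t)$ is negative semidefinite. So $E=\ker F(t)\ne\{0\}$.

For $v\in E$ put $p=(I-tM)v$ and $q=(M-tI)v$. Then $\|p\|=\rho\|q\|$, and

$$
(1-t^2)v=p+tq,\qquad(1-t^2)Mv=q+tp.\tag{4.2}
$$

It follows that

$$
v^TF'(t)v=-2p^TMv+2\rho^2q^Tv=-\frac{2(1-\rho^2)}{1-t^2}\,p^Tq .
$$

Suppose that $t<\tau(\rho)$. Choose $\theta_k\downarrow t$ and real unit vectors $v_k$ with $v_k^TF(\theta_k)v_k\ge0$. Any limit point $v$ lies in $E$. Since $v_k^T(F(\theta_k)-F(t))v_k\ge0$, it satisfies $v^TF'(t)v\ge0$, that is, $p^Tq\le0$. In the same way, if $t>-\tau(\rho)$, some nonzero $v\in E$ has $p^Tq\ge0$.

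If $\tau(\rho)=0$, take any nonzero $v\in E$. If $t=\pm\tau(\rho)\ne0$, take one with $\pm p^Tq\ge0$. If $|t|<\tau(\rho)$, the quadratic form $p^Tq$ is not definite on $E$, so we can take one with $p^Tq=0$. Now normalize $\|q\|=1$ and set $a=q$ and $b=p/\rho$. □

The next lemma turns this vector into a family of admissible matrices.

**Lemma 4.2.** *There is a function $X(z)=\sum_{j\ge-1}X_jz^j$ with $X_j\in\mathbb R^{m\times m}$ such that:*

**(1)** *$zX(z)$ is analytic for $|z|<1$ and continuous for $|z|\le1$;*

**(2)** *$X(z)$ is normal and admissible for $|z|=1$;*

**(3)** *$X(\rho)v=Mv$ for the vector $v\neq0$ of Lemma 4.1.*

*Proof.* Define

$$
\phi(z)=a-zb,\qquad \psi(z)=\lambda(z^{-1}-z)\,\zeta(z)^{\gamma\operatorname{sgn}\lambda},\qquad \delta(z)=2-\lambda(z+z^{-1})+\psi(z),
$$

and

$$
X(z)=I-\frac{2\,\phi(z)\phi(1/z)^T}{\delta(z)} .
$$

This function is real for real $z$.

The poles of $\delta$ at $0$ cancel, because $\zeta(0)=1$. Since $\gamma\le1$, the function $(1-z^2)\zeta(z)^{\pm\gamma}$ is continuous on the closed disk. So $\delta$ is analytic in the disk and continuous on its closure.

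Let $z=e^{i\theta}$ with $0<\theta<\pi$. Then $z^{-1}-z=-2i\sin\theta$ and $\zeta(z)=i\cot(\theta/2)$. If $\lambda\neq0$, this gives $\arg\psi(z)=-\vartheta\operatorname{sgn}\lambda$. By conjugation and continuity,

$$
\psi(z)\in\Sigma_\vartheta,\qquad \delta(z)=\|\phi(z)\|^2+\psi(z)\qquad(|z|=1).\tag{4.3}
$$

(1) If $|\lambda|<1$, then $\operatorname{Re}\delta\ge2-2|\lambda|>0$ on the circle, and hence in the disk. If $|\lambda|=1$, then $b=\lambda a$, and cancelling a common factor gives

$$
X(z)=I-\frac{2aa^T}{1-\zeta(z)^{\lambda(1+\gamma)}} .
$$

Because $1+\gamma\le2$, the denominator vanishes on the closed disk only at $z=0$, where the zero is simple. Its reciprocal extends continuously to the circle. This proves (1) in both cases.

(2) For $|z|=1$ and $z\ne\pm1$, we have $\phi(1/z)^T=\phi(z)^*\ne0$. By (4.3), $X(z)$ is normal. It is the identity on $\phi(z)^\perp$, and its remaining eigenvalue is $\xi=(\psi-\|\phi\|^2)/(\psi+\|\phi\|^2)$. Since

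$$
(1+\xi)\overline{(1-\xi)}=4\psi\|\phi\|^2/|\delta|^2\in\Sigma_\vartheta,
$$

condition (2.1) holds. The points $z=\pm1$ follow by continuity.

(3) From (4.2),

$$
(I-M)v=-\frac{\phi(\rho)}{1+t},\qquad (I+M)v=\frac{a+\rho b}{1-t}.
$$

Adding these gives $-2(1+t)v=\phi(\rho)-\nu(a+\rho b)$. By Lemma 4.1, $\lambda\nu=\lambda\zeta(\rho)^{\gamma\operatorname{sgn}\lambda}$. Therefore

$$
-2(1+t)\,\phi(1/\rho)^Tv=2-\lambda(\rho+\rho^{-1})+\lambda\nu(\rho^{-1}-\rho)=\delta(\rho).
$$

Hence $(I-X(\rho))v=-\phi(\rho)/(1+t)=(I-M)v$. □

By an *$N$-call method* we mean a deterministic procedure that knows $\mu$, $L$, $\vartheta$ and the (2,2) block, and obtains all other information from $N$ evaluations of

$$
u\longmapsto g+BA^{-1}(f-B^Tu)=h-Su .
$$

The evaluation points may be chosen adaptively, and all other computation is unrestricted. Each evaluation costs one solve with $A$, and $N$ steps of either (1.3) or Algorithm 2.1 form such a method. We take $y_0=0$ as the initial guess.

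In a fixed dimension $m$, the whole map is determined by $m+1$ calls. A lower bound for all $N$ must therefore let the dimension grow. We do this by repeating $D$ along the diagonal, which changes neither $\sigma$ nor $\rho_*$.

**Theorem 4.3.** *Let $D\in\mathbb R^{m\times m}$ satisfy $\sigma<1$, and let $N\ge1$ and $\varepsilon>0$. There is an $\ell$ with the following property. For every $N$-call method there is a real system (1.1) with (2,2) block $I_\ell\otimes D$, with $S\in\mathcal S(\mu,L,\vartheta)$ and with $y\ne0$, on which the output $y_N$ satisfies*

$$
\|y_N-y\|\ge(1-\varepsilon)\rho_*^N\|y\| .
$$

*One can take $B=I$ and $A+A^T$ positive definite, with $A$ symmetric if $\vartheta=0$.*

*Proof.* Consider the doubly infinite block Toeplitz matrix $[X_{j-i}]_{i,j\in\mathbb Z}$, where $X_j=0$ for $j<-1$. It is unitarily equivalent to multiplication by $X(e^{i\theta})$. Since $\Sigma_\vartheta$ is a closed convex cone, it satisfies (2.1).

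A compression preserves $\langle Xv,v\rangle$ and does not increase $\|Xv\|$, so it preserves (2.1). So do extension by zero and multiplication by a number in $[0,1]$. Therefore

$$
Z_J=(1-1/J)\,[X_{j-i}]_{i,j=0}^{J-1}
$$

is real and admissible, with $\|Z_J\|<1$.

Let $Z=[X_{j-i}]_{i,j\ge0}$ and $y^\infty=(\rho^jv)_{j\ge0}$. For $i\ge1$, block $i$ of $Zy^\infty$ is $\rho^iX(\rho)v=\rho^iMv$. Hence

$$
h^\infty:=(I\otimes M-Z)y^\infty
$$

vanishes outside block $0$.

Let $h^J$ consist of the first $J$ blocks of $h^\infty$, and let $y^J$ solve $(I_J\otimes M-Z_J)y^J=h^J$. The inverse of this matrix has norm at most $\sigma/(1-\sigma)$. The first $J$ blocks of $y^\infty$ solve the system up to a residual that tends to zero. So $y^J$, extended by zeros, converges in norm to $y^\infty$. Fix $J>N$ so large that

$$
\big\|(y^J_j)_{j\ge N}\big\|\ge(1-\varepsilon)\rho^N\|y^J\|,\qquad y^J\ne0 .\tag{4.4}
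$$

Put $\ell=J+m(N+1)$. For orthonormal vectors $o_0,\dots,o_{J-1}\in\mathbb R^\ell$, let $V=[o_0,\dots,o_{J-1}]\otimes I_m$ and

$$
S=cI-rVZ_JV^T,\qquad A=S^{-1},\qquad B=I,\qquad f=0,\qquad g=rVh^J .
$$

Then $S\in\mathcal S(\mu,L,\vartheta)$. Its symmetric part is positive definite because $\|Z_J\|<1$ and $c\ge r$, so $A$ has the stated properties. Since $(I_\ell\otimes M)V=V(I_J\otimes M)$, the solution is $y=Vy^J$.

We choose the $o_j$ while the method runs. Denote its evaluation points by $u_0,\dots,u_{N-1}$ and its output by $u_N=y_N$. Once $u_{\min\{j,N\}}$ has been produced, choose a unit vector $o_j$ orthogonal to its predecessors such that

$$
(o_j^T\otimes I_m)u_k=0\qquad\text{for all }k\le\min\{j,N\}.
$$

These are fewer than $\ell$ homogeneous linear conditions, so the choice is possible.

Then $V^Tu_k$ vanishes in all blocks $j\ge k$. As $Z_J$ is block upper Hessenberg, $Z_JV^Tu_k$ vanishes in all blocks $j>k$. Thus the answer $h-Su_k$ depends only on $o_0,\dots,o_k$, and the construction is consistent with the final system.

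The blocks $j\ge N$ of $V^Ty_N$ vanish. Hence $\|y_N-y\|\ge\|(y^J_j)_{j\ge N}\|$, and (4.4) completes the proof. □

By Theorems 3.3 and 4.3, the smallest relative error that an $N$-call method can guarantee for all $\ell$ lies between

$$
\rho_*^N\qquad\text{and}\qquad 2(1-\rho_*)^{-3/2}\rho_*^N .
$$

We can now compare the quasi-optimal BP iteration with the optimum.

**Corollary 4.4.** *Let $\sigma<1$.*

**(1)** *If $\vartheta=\pi/2$, then $\rho_*=\sigma$, and (1.3) with $\beta=c$ attains the smallest guaranteed relative error $\sigma^N$ for every $N$.*

**(2)** *If $\vartheta<\pi/2$ and $2cI+D+D^T$ is definite, then $\rho_*<\sigma$.*

*Proof.* (1) Here $\tau\equiv0$, so $\rho_*=\sigma$. Combine $\|M^{-1}X\|\le\sigma$ with Theorem 4.3.

(2) Otherwise $s_*=0$ is a minimizer. Since $\tau(\rho)>0$, Lemma 4.1 with $t=0$ gives $\lambda=0$. This means $v^TMv=0$ for some $v\ne0$, which contradicts definiteness. □

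**Remark 4.5.** For linear methods with fixed coefficients, no repetition of $D$ is needed if complex $S$ is allowed. Such a method has an error matrix $E(X)=I-\Phi(X)(M-X)$, where the entries of $\Phi(X)$ are polynomials of degree less than $N$ in the entries of $X$. The analytic function $z^NE(X(z))v$ equals $\rho^Nv$ at $z=\rho$. By the maximum principle, $\|E(X)\|\ge\rho_*^N$ for some admissible normal $X\in\mathbb C^{m\times m}$.

## 5. Spectral properties of the BP preconditioned matrix

The matrix $\mathscr P_{\rm BP}(\alpha,\beta)^{-1}\mathcal A$ is block upper triangular, with diagonal blocks $I$ and

$$
G=(\beta I+D)^{-1}(S+D);
$$

the computation in [9, (4.1)] does not use symmetry. After $N$ steps of left or right preconditioned GMRES, or of any other polynomial acceleration, the error in $y$ is therefore $p(G)e_0$. Here $p$ belongs to the set $\Pi_N$ of real polynomials of degree at most $N$ with $p(0)=1$.

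For skew-symmetric $D$, the eigenvalues of $G$ can fill out two circles. This rules out a square-root acceleration by such methods.

**Theorem 5.1.** *Let $\mu>0$ and $\kappa=L/\mu>\pi^2/4$. For all $\beta>0$ and $N\ge1$, there are a symmetric $S$ with spectrum in $\{\mu,L\}$, a skew-symmetric $D$ and a unit vector $e_0$ such that*

$$
\|p(G)e_0\|\ge\rho_0^N\quad\text{for all }p\in\Pi_N,\qquad \rho_0=\frac{4\kappa-\pi^2}{4\kappa+\pi^2}.
$$

*Proof.* Let $\Gamma$ be the closure of

$$
\Gamma_0=\Big\{\frac{a+id}{\beta+id}: a\in\{\mu,L\},\ d\in\mathbb R\Big\}.
$$

It consists of the two circles whose diameters join $1$ to $\mu/\beta$ and to $L/\beta$. One of them may reduce to a point. We first find $\rho_\beta>\rho_0$ such that

$$
\max_\Gamma|p|\ge\rho_\beta^N\qquad\text{for all }p\in\Pi_N.\tag{5.1}
$$

Suppose that $\chi$ is analytic outside the circles, vanishes at infinity and satisfies $|\chi|\le1$. The maximum principle applied to $p\chi^N$ then gives (5.1) with $\rho_\beta=|\chi(0)|$.

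If $\beta\notin(\mu,L)$, take $\chi(z)=r_0/(z-c_0)$, where $c_0$ and $r_0$ are the centre and radius of the larger circle. Then $|\chi(0)|\ge(\kappa-1)/(\kappa+1)>\rho_0$.

If $\mu<\beta<L$, the Möbius map

$$
w(z)=\frac{(\beta-\mu)(L-\beta)}{\beta(L-\mu)}\Big(\frac1{z-1}+\frac\beta{\beta-\mu}\Big)
$$

sends the exterior of the circles onto the strip $0<\operatorname{Re}w<1$. It satisfies $w(0)=\xi$ and $w(\infty)=1-\eta$, where

$$
\xi=\frac{\mu(L-\beta)}{\beta(L-\mu)},\qquad \eta=\frac{\beta-\mu}{L-\mu},\qquad \frac{\xi\eta}{(1-\xi)(1-\eta)}=\frac1\kappa .
$$

The function $\chi=\cos\frac\pi2(w+\eta)\big/\cos\frac\pi2(w-\eta)$ has the required properties, and

$$
\chi(0)=\frac{1-T}{1+T},\qquad T=\tan\frac{\pi\xi}2\tan\frac{\pi\eta}2 .
$$

For $0<x<1$ we have $\sin\frac{\pi x}2<\frac{\pi x}2$ and $\cos\frac{\pi x}2>1-x$. Hence $T<\pi^2/(4\kappa)$ and $\chi(0)>\rho_0$.

Next, there are finitely many points $z_j=(a_j+id_j)/(\beta+id_j)\in\Gamma_0$ with $\max_j|p(z_j)|\ge\rho_0^N$ for all $p\in\Pi_N$. Otherwise, take increasing finite subsets of $\Gamma_0$ with dense union, and on each a polynomial of modulus less than $\rho_0^N$. These polynomials are bounded at $N+1$ fixed points, so a subsequence converges. Its limit contradicts (5.1).

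As in the analysis of normal matrices in [7], the minimax theorem now gives weights $\pi_j\ge0$ with sum one such that

$$
\sum_j\pi_j|p(z_j)|^2\ge\rho_0^{2N}\qquad\text{for all }p\in\Pi_N.
$$

Let $S$ and $D$ be block diagonal with blocks $a_jI_2$ and $d_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and let block $j$ of $e_0$ have norm $\sqrt{\pi_j}$. Block $j$ of $G$ acts on $\mathbb R^2\cong\mathbb C$ as multiplication by $z_j$, so $\|p(G)e_0\|^2$ equals the sum above. □

These examples are realized in (1.1) by $B=I$ and $A=S^{-1}$. Thus, for any fixed $\alpha$ and $\beta>0$, BP-preconditioned GMRES needs at least of order $\kappa$ steps to gain one digit in the worst case. By Corollary 3.5, Algorithm 2.2 has a factor of at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on the same problems.

## 6. Examples

Table 1 compares $\rho_*$ with $\sigma$. The latter is the exact worst-case factor of (1.3) with $\beta=c$. Indeed, let $v$ be a real unit vector with $\|Mv\|=1/\sigma$, and let $X$ be a symmetric orthogonal matrix with $Xv=\sigma Mv$. Then $M^{-1}Xv=\sigma v$. The entries are evaluations of Corollaries 3.4 and 3.6, not the results of numerical experiments.

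Table 1: Worst-case convergence factors for $L=10^4$.

| $D$ | $\mu$ | $\vartheta$ | BP factor $\sigma$ | optimal factor $\rho_*$ |
|---|---|---|---|---|
| $0$ | $1$ | $0$ | 0.99980 | 0.98020 |
| $0$ | $1$ | $\pi/4$ | 0.99980 | 0.99570 |
| symmetric, eigenvalues $0$ and $-2L$ | $1$ | $0$ | 0.99980 | 0.98596 |
| skew-symmetric, $\omega=10^3$ | $1$ | $0$ | 0.98039 | 0.90408 |
| skew-symmetric, $\omega=10^2$ | $0$ | $0$ | 0.99980 | 0.99005 |

In the third row, $S+D$ is indefinite. In the fourth row, the optimal factor is well below the Chebyshev value $0.98020$, although $D$ adds nothing to the symmetric part of $S+D$. In the last row, $B$ may be rank deficient, so bounds in terms of $L/\mu$ give no convergence factor below one.

## 7. Conclusions

For a real block $D$ and $S\in\mathcal S(\mu,L,\vartheta)$, the ABP iteration converges whenever every system in the class is nonsingular. It uses the same two solves per step as the BP iteration. Its best factor is given by (3.6), and no deterministic method based on Schur complement residuals improves this factor uniformly over the repetitions $I_\ell\otimes D$. The upper and lower error bounds differ by $2(1-\rho_*)^{-3/2}$, a factor independent of the number of steps and of the dimension. The analysis assumes exact solves and known values of $\mu$, $L$ and $\vartheta$.
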